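# Monotonicity-preserving first stages of two-stage choice procedures: an impossibility for many criteria and two constructions

Claude

*Autonomous unpublished manuscript*

A first stage *preserves monotonicity* if its superposition with every monotone second stage is monotone. The second stage may use additional criteria. We study anonymous and neutral first stages with this property for $m\ge3$ alternatives ranked strictly by $n$ criteria. We prove that, for $n\ge m^{4m}$, such a stage that always leaves at least two alternatives never discards any. Nothing is assumed about the form of the stage, and the size of the shortlist may depend on the profile.

We then construct two anonymous and neutral stages that preserve monotonicity. For fixed $k$, the first leaves exactly $k$ alternatives, except with probability at most $m^{-(1/2-o(1))m}$ under impartial culture in the limit $n\to\infty$. Its shortlist is never empty when $m$ is even and $n$ is odd. The second applies when $m\ge n+k$, runs in linear time, and always leaves between $k$ and $k+n-1$ alternatives.

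## Introduction

Many decisions are made in two steps. One procedure draws up a shortlist and another chooses from it. In the theory of choice this construction is called superposition [1]. Its best-known defect is the loss of monotonicity: a chosen alternative that improves its position may change the shortlist, meet a different rival, and lose.

Shvydun [2] examined the superpositions of 28 standard procedures and found that few normative conditions survive. Some first stages, such as the Borda rule, do keep monotonicity. They usually leave one alternative, however, so the second stage only breaks ties. This raises a question that no finite list of procedures can answer. Can *any* first stage treat criteria and alternatives symmetrically, discard something, leave a real choice, and keep monotonicity whatever monotone procedure follows it?

Our main result, Theorem 2, answers no for every $m\ge3$ and every $n\ge m^{4m}$. Theorem 3 gives two cases in which, for fixed $m$, the obstruction has probability bounded away from zero under impartial culture.

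The obstruction can nevertheless be made very rare. Theorem 4 yields, for example, an anonymous, neutral and monotone runoff for ten candidates and any odd number of voters. In a large impartial electorate it has exactly two finalists with probability above $0.9999$. For $n\le m-2$, which includes the large data sets that motivate [2], the obstruction disappears (Theorem 5).

We first review earlier work and characterize the stages that preserve monotonicity. We then state the impossibility theorems and describe the two constructions. All proofs are in Appendix 1.

## A survey of the literature

Aizerman and Aleskerov [1] determined which classical domains of choice functions are closed under superposition. They also introduced conditional closedness, in which one stage is restricted and the other ranges over a whole domain. Our definition applies this idea to the condition called Monotonicity 1 in [2].

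Smith [3] proved that runoff procedures built from scoring rules are not monotone. Gong et al. [4] extended this to multi-stage committee rules based on scores, including the Chamberlin–Courant rule. Narodytska, Walsh and Xia [5] studied runoffs among the winners of several rules. These results concern particular families of first stages. We admit every anonymous and neutral first stage, but require it to work with every monotone second stage, so our theorems do not formally contain those of [3, 4]. With approval ballots in the first round, monotone runoffs are known [6]. Here only rankings are available.

Brandt [7] calls a procedure *set-monotonic* if weakening an unchosen alternative never changes the choice. He shows that this property implies strategyproofness in the sense of Kelly. Our problem is related to it through the set of discarded alternatives, read in the reversed profile. When exactly one alternative is discarded, our impossibility follows from the Muller–Satterthwaite theorem [8]. The new difficulty is that the number discarded may vary. Brandt, Bullinger and Lederer [9] showed that Kelly-strategyproof procedures must sometimes return large sets. Their results use weak preferences and further conditions such as Pareto optimality.

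Our first construction uses the essential set of Dutta and Laslier [10]. Its set-monotonicity is known [7], as is the parity of its size when all margins are odd [11]. We also borrow from deferred-acceptance auctions [12] the idea that a score may depend on rejected competitors but not on surviving ones. The second construction is a simultaneous form of voting by veto [13]. The proofs use signed profiles, as in Young [14], a variant of McGarvey's construction [15], and a strict form of the covering relation of [10].

## First stages that preserve monotonicity

Let $A$ be a set of $m\ge3$ alternatives. A *profile* $P$ consists of $n$ linear orders on $A$, called criteria or voters. A profile $P'$ is an *improvement of $x$* in $P$ if it results from moving $x$ up in some criteria without changing the relative order of the other alternatives. A procedure $C$ is *monotone* if $x\in C(P)$ implies $x\in C(P')$ for every improvement $P'$ of $x$.

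A *first stage* $F$ assigns to each profile a shortlist $F(P)\subseteq A$. As in [2], the choice may be empty. A *second stage* $G$ assigns a nonempty subset of $S$ to each profile on each nonempty $S\subseteq A$. Their superposition is
$$(G\odot F)(P)=G\big(P|_{F(P)}\big),$$
which is empty when $F(P)$ is empty.

*Definition 1.* A first stage is *fair* if it is anonymous (unaffected by permuting the criteria) and neutral (it commutes with renaming the alternatives).

*Definition 2.* A first stage $F$ *preserves monotonicity* if $G\odot F$ is monotone for every monotone second stage $G$.

The second stage need not be fair. In particular, it may use fixed criteria of its own, as in the vector-scalar procedures of [1]. Very simple second stages already suffice to test the definition.

**Theorem 1.** *The following are equivalent for a first stage $F$.*

*(a) $F$ preserves monotonicity.*

*(b) $G\odot F$ is monotone whenever $G$ is the Borda rule computed from at most three fixed additional criteria.*

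*(c) If $x\in F(P)$ and $P'$ is an improvement of $x$, then $F(P')=F(P)$ or $F(P')=\{x\}$.*

The Borda and plurality rules satisfy (c). The possibility $F(P')=\{x\}$ is the reason given in [2] for the monotonicity of superpositions that begin with the threshold rule.

## A study of the properties of fair first stages

**Theorem 2.** *Let $m\ge3$ and $n\ge m^{4m}$. Let $F$ be a fair first stage that preserves monotonicity. If $|F(P)|\ge2$ for every profile $P$, then $F(P)=A$ for every profile $P$.*

*Note 1.* None of the conditions on $F$ can be dropped.

- The top two alternatives of the first criterion violate only anonymity.
- A fixed pair of alternatives violates only neutrality.
- The Borda rule violates only $|F(P)|\ge2$.
- The top two by Borda count, with ties included, violate only the preservation of monotonicity.

*Note 2.* If $m$ divides $n$, a cyclic profile forces a complete tie and Theorem 2 is immediate. In general the obstruction is not a forced tie. If $n>m$ is prime, no nontrivial renaming of the alternatives fixes a profile up to the order of the criteria (compare [16]). Ties can then be broken fairly, and the top $k$ by Borda count form a fair and monotone shortlist of size exactly $k$. Theorem 2 holds for large prime $n$ as well.

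**Corollary.** *Let $m\ge3$ and $n\ge m^{4m}$. Every anonymous, neutral and set-monotonic procedure with nonempty values chooses at least $m-1$ alternatives at some profile of linear orders. For even $m$ and odd $n$, the number $m-1$ cannot be replaced by $m$.*

Theorem 2 alone leaves open that the exceptional profiles form a vanishing fraction of all profiles. The next theorem excludes this in two cases. Under *impartial culture* the criteria are independent and uniformly distributed. A *Condorcet winner* is an alternative that beats every other by a strict majority.

**Theorem 3.** *For every $m\ge3$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $F$ is a fair first stage that preserves monotonicity, then under impartial culture*

*(a)* $\Pr[\,m/2<|F(P)|<m\,]\le1-\delta$;

*(b) for every $k$ with $2\le k<m$,*
$$\Pr[\,|F(P)|=k,\text{ and }F(P)\text{ contains the Condorcet winner if there is one}\,]\le1-\delta.$$

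Part (a) applies to gradual elimination, in which a stage removes fewer than half of the alternatives. No fair criterion of elimination makes such a stage preserve monotonicity for large $n$, even if other shortlist sizes are permitted on a vanishing fraction of profiles.

## Two first stages and their computational complexity

Let $M_{uv}$ be the number of criteria ranking $u$ above $v$ minus the number ranking $v$ above $u$. A *minimal lottery* is a probability vector $q$ on $A$ with $Mq\ge0$. Thus every alternative has a nonnegative expected margin against it. Let $E(P)$ be the union of the supports of the minimal lotteries. This is the essential set of the reversed profile. For example, if one alternative loses to all others by majority, then $E(P)$ consists of it alone.

*Definition 3.* The stage $\Lambda_k$ starts with $S=A\setminus E(P)$. While $|S|>k$, it gives each $u\in S$ the score
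$$\sum_{z\notin S}M_{uz}.$$
If all these scores are equal, it stops. Otherwise it removes from $S$ all alternatives with the lowest score. The final $S$ is the shortlist.

The elimination resembles the inverse Borda rule, except that margins are counted against the discarded alternatives instead of the remaining ones. The computation takes $O(nm^2)$ operations, together with the linear programming needed to find $E(P)$.

**Theorem 4.** *Let $2\le k<m$.*

*(a) For every $n$, the stage $\Lambda_k$ is fair, preserves monotonicity, and discards at least one alternative.*

*(b) If $m$ is even and $n$ is odd, then $\Lambda_k(P)$ is never empty.*

*(c) Under impartial culture,*
$$\limsup_{n\to\infty}\Pr\big[\,|\Lambda_k(P)|\ne k\,\big]\le\sum_{j:\ m-k<2j+1\le m}\binom m{2j+1}\frac{\sqrt{2j+1}}{(4\pi)^j\,j!}\le\frac{2^m\sqrt m}{\lceil (m-k)/2\rceil!}.$$

**Table 1. The first bound of Theorem 4(c) for two finalists, rounded up**

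| $m$ | 6 | 8 | 10 | 12 | 20 |
|---|---|---|---|---|---|
| Bound | $4.3\cdot10^{-2}$ | $1.8\cdot10^{-3}$ | $5.1\cdot10^{-5}$ | $1.1\cdot10^{-6}$ | $3.1\cdot10^{-14}$ |

*Note 3.* Monotonicity holds at every profile. Only the size of the shortlist is a probabilistic statement. For odd $m$ or even $n$ the shortlist can be empty. The stage can also discard a Condorcet winner.

When the alternatives outnumber the criteria, no exceptional profiles are needed.

*Definition 4.* The stage $\Psi_k$ repeats the following step while at least $n+k$ alternatives remain. It removes every alternative that is last, among those remaining, in at least one criterion.

**Theorem 5.** *Let $k\ge2$ and $m\ge n+k$. The stage $\Psi_k$ is fair and preserves monotonicity. At every profile, $k\le|\Psi_k(P)|\le k+n-1<m$. It can be computed from the $n$ rankings in $O(nm)$ operations.*

*Example.* The run-time estimates in [2] use 300,000 alternatives and 10 criteria. With $k=10{,}000$, the stage $\Psi_k$ leaves between 10,000 and 10,009 alternatives in linear time. Following it by any monotone procedure gives a monotone superposition.

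## Conclusion

For $n\ge m^{4m}$, no fair first stage that preserves monotonicity can discard something and always leave a choice. For $n\le m-2$ this can be done in linear time. Under impartial culture with many criteria, it can be done outside a set of profiles whose limiting probability decreases faster than exponentially in $m$.

We have not settled two questions. The first is the range $m-1\le n<m^{4m}$. The second concerns fixed $m$ and $2\le k\le m/2$. We do not know whether a fair stage that preserves monotonicity can leave exactly $k$ alternatives with probability tending to one, if it is allowed to discard Condorcet winners.

## Appendix 1. Proofs

### 1. Proof of Theorem 1

Assume (c). Let $x\in(G\odot F)(P)$ and let $P'$ be an improvement of $x$. If the shortlist is unchanged, $x$ is still chosen because $G$ is monotone. If the shortlist becomes $\{x\}$, then $x$ is chosen because $G$ has nonempty values. Thus (c) implies (a). The second stages in (b) do not depend on $P$ and are therefore monotone, so (a) implies (b).

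Assume (b). Let $x\in S=F(P)$ and $S'=F(P')$. One additional criterion beginning with $x$ shows that $x\in S'$. If $y\in S'\setminus S$, one criterion beginning with $y,x$ chooses $x$ from $S$ but not from $S'$. Hence $S'\subseteq S$.

Suppose that there are $y\in S'\setminus\{x\}$ and $w\in S\setminus S'$. Take three criteria beginning with $(y,x,w)$, $(y,x,w)$ and $(x,w,y)$. On $S$ the Borda winners are $x$ and $y$. On $S'$ the only winner is $y$. This contradicts (b), so $S'=S$ or $S'=\{x\}$. ∎

### 2. Signed profiles

Let $B$ be a set of $j$ alternatives. A *signed profile* on $B$ is an integer vector $V$ indexed by the linear orders on $B$. Its *total* is $\sum_\sigma V_\sigma$, and $\|V\|=\max_\sigma|V_\sigma|$. An anonymous stage is a function of the nonnegative vector that counts the criteria of each type. We write $e_\sigma$ for the unit vectors and $\mathbf 1$ for the vector of ones.

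A *move of $x$ over $y$* is a vector $e_{\sigma'}-e_\sigma$, where $x$ is immediately below $y$ in $\sigma$ and $\sigma'$ results from exchanging them. Its negative is a move of $y$ over $x$. For $S\subseteq B$, write $V\to_S V'$ if $V'-V$ is a nonnegative integer combination of moves of members of $S$.

**Lemma 1.** *If $V,V'\ge0$ and $V\to_SV'$, then a profile with counts $V$ can be turned into one with counts $V'$ by successive improvements of members of $S$.*

*Proof.* View the moves as arcs of a directed multigraph on the linear orders. The net inflow at $\sigma$ is $V'_\sigma-V_\sigma$. Decompose the arcs into cycles and paths so that exactly $\max(V_\sigma-V'_\sigma,0)\le V_\sigma$ paths start at $\sigma$. Ignore the cycles and send a different criterion along each path. ∎

We shall use the following observation.

**(∗)** Suppose that $V^*$ results from $V$ by relocating one alternative $u$ within each order. Then $\|V^*\|\le j\|V\|$, and $V^*-V$ is a combination of moves of $u$ with integer coefficients of absolute value at most $j\|V\|$.

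Indeed, only $j$ orders have a given restriction to $B\setminus\{u\}$, and relocating $u$ in one order uses each move, or its negative, at most once.

Let $D_{xy}$ be the sum of all moves of $x$ over $y$, so that $D_{yx}=-D_{xy}$. In paragraphs 2–4, a *matrix* means an integer skew-symmetric matrix indexed by the alternatives. Setting $X_{xy}$ also sets $X_{yx}$. Put
$$D(X)=\sum_{\{x,y\}}X_{xy}D_{xy}.$$
This vector has total $0$, and $D$ commutes with renaming. Its coordinate at the order $\sigma_1,\dots,\sigma_j$ is $\sum_{i<j}X_{\sigma_i\sigma_{i+1}}$. Hence $\|D(X)\|\le(j-1)\|X\|$, where $\|X\|$ is the largest absolute value of an entry.

We say that $z$ *covers $u$ on $R$* if $X_{zy}>X_{uy}$ for all $y\in R$.

**Lemma 2.** *Let $t\ge j\|V\|$ be an integer, $S\subseteq B$ and $R=B\setminus S$.*

*(i) If $X'=X$ on $R\times R$ and $X'\ge X$ on $S\times R$, then $V+tD(X)\to_SV+tD(X')$.*

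*(ii) Suppose that $z\in R$ covers $u\in S$ on $R$. Then there are signed profiles $Z^-$ and $Z^+$, obtained from each other by exchanging the names $u$ and $z$, such that*
$$V+tD(X)\to_SZ^\pm\qquad\text{and}\qquad\|Z^\pm\|\le t+t(j-1)\|X\|.$$

*Proof.* A move between two members of $S$ may be used with either sign. This gives (i).

For (ii), obtain $V^-$ and $V^+$ from $V$ by placing $u$ immediately below $z$, respectively immediately above $z$, in every order. Obtain $X^*$ from $X$ by setting $X^*_{uy}=X_{zy}$ for all $y\ne u$. In particular $X^*_{uz}=0$. Exchanging the names $u$ and $z$ fixes $X^*$ and interchanges $V^-$ and $V^+$.

Put $Z^\pm=V^\pm+tD(X^*)$. The bound on the norm follows from (∗). Moreover,
$$Z^\pm-\big(V+tD(X)\big)=(V^\pm-V)+t\sum_{y\ne u}(X_{zy}-X_{uy})D_{uy}.$$
By (∗), each move of $u$ over a member of $R$ has coefficient at least $t-j\|V\|\ge0$. All other moves in this expression are between members of $S$. ∎

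### 3. Proof of Theorem 2

Write $n=L\cdot m!+s$ with $0\le s<m!$. Define $\rho_2=m!$ and $\rho_j=2j^2\rho_{j-1}$ for $3\le j\le m$. Since $m!\le m^m/2^{m-1}$, we have
$$m!\,\rho_m=2^{m-4}(m!)^4\le m^{4m}.$$
Therefore $L\ge\rho_m$.

For $B\subseteq A$ with $|B|=j\ge2$, let $\mathcal V(B)$ be the set of signed profiles on $B$ with total $s$ and norm at most $\rho_j$. Call a map $\Phi:\mathcal V(B)\to2^B$ a *selector on $B$* if

- $2\le|\Phi(V)|\le j-1$ for all $V$;
- $\Phi$ commutes with renaming;
- $\Phi(V')=\Phi(V)$ whenever $V\to_{\Phi(V)}V'$.

Let $F$ satisfy the hypotheses of the theorem. By Theorem 1, improving a member of the shortlist never changes the shortlist. Any two profiles are connected by improvements. So if $F(P)=A$ at one profile, the same holds at all profiles. Otherwise, by Lemma 1, the map $V\mapsto F(L\mathbf 1+V)$ is a selector on $A$.

It remains to prove, by induction on $j$, that no set $B$ has a selector. For $j=2$ the domain is nonempty and no subset has a permitted size.

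Let $j\ge3$, and suppose that $\Phi$ is a selector on $B$. Put $r=\rho_{j-1}$ and $t=jr$. Below, $V$ ranges over signed profiles with total $s$ and $\|V\|\le r$, and all matrices satisfy $\|X\|\le2$. Write
$$\Phi[V,X]=\Phi\big(V+tD(X)\big).$$
These vectors, and the vectors $Z^\pm$ of Lemma 2, have norm at most $t+2t(j-1)\le\rho_j$. They therefore belong to $\mathcal V(B)$.

We need three facts. In the first two, $S=\Phi[V,X]$ and $R=B\setminus S$.

**(I)** *If $X'=X$ on $R\times R$ and $X'\ge X$ on $S\times R$, then $\Phi[V,X']=S$.*

This follows from Lemma 2(i).

**(II)** *No $z\in R$ covers any $u\in S$ on $R$.*

Otherwise Lemma 2(ii) gives $\Phi(Z^-)=\Phi(Z^+)=S$. But exchanging the names $u$ and $z$ takes $Z^-$ to $Z^+$ and does not fix $S$.

**(III)** *Let $K\subsetneq B$, and let $X$ be unchanged by renamings within $K$. If $\Phi[V,X]\subseteq K$ for all $V$, then $\Phi[V,X]=K$ for some $V$ supported on orders that rank $K$ above $B\setminus K$.*

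To see this, note that $|K|\ge2$ and fix an order $\tau$ of $B\setminus K$. For $W\in\mathcal V(K)$, let $W\tau$ result from appending $\tau$ at the bottom of every order. The map $W\mapsto\Phi[W\tau,X]$ commutes with renamings of $K$. It inherits the third property of a selector, because appending $\tau$ takes moves to moves. If it never took the value $K$, it would be a selector on $K$, contrary to the induction hypothesis.

*Step 1. If $X_{yb}=2$ for all $y\ne b$, then $\Phi[V,X]=B\setminus\{b\}$ for every $V$.*

Put $K=B\setminus\{b\}$. Let $Y$ be zero on $K\times K$, with $Y_{yb}=1$ for $y\in K$. If $b\in\Phi[V,Y]$, then every discarded alternative covers $b$ on the discarded set, contrary to (II). By (III), we have $\Phi[V_0,Y]=K$ for some $V_0$ supported on orders with $b$ last.

Now take any $V$, and obtain $V_1$ from it by placing $b$ last in every order. Let $X^\circ$ equal $X$ on $K\times K$ and zero elsewhere. Then
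$$V+tD(X)-\big(V_0+tD(Y)\big)=\Big[V-V_1+t\sum_{y\in K}D_{yb}\Big]+\Big[V_1-V_0+tD(X^\circ)\Big].$$
By (∗), the first bracket is a nonnegative integer combination of moves of members of $K$ over $b$.

The vector $V_1-V_0$ has total $0$ and is supported on orders with $b$ last. These orders are connected by moves within $K$. So the second bracket is an integer combination of moves within $K$, and such moves may be used with either sign. Hence $V_0+tD(Y)\to_KV+tD(X)$, which proves Step 1.

*Step 2. A cycle gives a contradiction.*

Choose distinct $a,b\in B$, and now put $K=B\setminus\{a,b\}$. Let $X$ be zero on $K\times K$, with
$$X_{au}=X_{ub}=X_{ba}=2\qquad(u\in K).$$
Take any $V$, and put $S=\Phi[V,X]$ and $R=B\setminus S$.

Suppose that $a\in S$. By (I), changing $X_{ab}$ from $-2$ to $2$ does not change $S$. Step 1 then gives $R=\{b\}$. In the original matrix $b$ covers $a$ on $\{b\}$, contrary to (II). Hence $a\in R$.

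Suppose that $b\in S$. Since $|S|\ge2$, there is some $u\in S\cap K$. We have $R\subseteq K\cup\{a\}$. For $y\in K$ we have $X_{ay}=2>0=X_{uy}$, and also $X_{aa}=0>-2=X_{ua}$. So $a$ covers $u$ on $R$, again contrary to (II).

Thus $\Phi[V,X]\subseteq K$ for all $V$. By (III), $\Phi[V,X]=K$ for some $V$. Obtain $X'$ from $X$ by setting $X'_{ua}=2$ for all $u\in K$. Fact (I) gives $\Phi[V,X']=K$. But $X'_{ya}=2$ for all $y\ne a$, so Step 1 gives $\Phi[V,X']=K\cup\{b\}$. This contradiction completes the induction. ∎

### 4. Proof of Theorem 3

Write $n=L\cdot m!+s$ as before. Put $r=\lceil\sqrt n\rceil$ and $t=mr$. Let $\mathcal X$ be the finite set of matrices on $A$ with $\|X\|\le m+1$. For $X\in\mathcal X$ and $V$ of total $s$ with $\|V\|\le r$, put
$$P[V,X]=L\mathbf 1+V+tD(X).$$
All constants below depend only on $m$. The coordinates of these vectors are $n/m!+O(\sqrt n)$. The same is true of the vectors $L\mathbf 1+Z^\pm$ obtained from Lemma 2. For large $n$ they are all nonnegative.

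By Stirling's formula for the multinomial distribution, each count vector $P[V,X]$ has probability at least $c_1n^{-(m!-1)/2}$, with $c_1>0$. There are at least $c_2n^{(m!-1)/2}$ vectors $V$, with $c_2>0$. Indeed, for large $n$ all but one of their coordinates can be chosen freely with absolute value at most $r/(2\,m!)$.

Set $\delta=c_1c_2/|\mathcal X|$. Suppose that the event in (a), or the event in (b), has probability greater than $1-\delta$. For each $X$ the map $V\mapsto P[V,X]$ is injective. So the event fails for fewer than $c_2n^{(m!-1)/2}/|\mathcal X|$ vectors $V$. Consequently there is one $V$ for which it holds at $P[V,X]$ for **all** $X\in\mathcal X$.

Fix this $V$ and write $S(X)=F(P[V,X])$. Then $|S(X)|\ge2$ throughout $\mathcal X$.

Fact (I) holds for $S(\cdot)$ on $\mathcal X$. Pass from $X$ to $X'$ one pair of alternatives at a time. By Lemmas 1 and 2(i), each change is an improvement of a single shortlisted alternative. Its result is not a singleton, so by Theorem 1 the shortlist is unchanged.

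Fact (II) holds whenever $\|X\|\le m$. Suppose that a discarded $z$ covers $u\in S(X)$ on the discarded set. By (I), we may set $X_{uy}=-m-1$ for all $y\in S(X)\setminus\{u\}$. Now $z$ covers $u$ on $A\setminus\{u\}$. Apply Lemma 2(ii) with $\{u\}$ in place of $S$. By Lemma 1, both $L\mathbf 1+Z^-$ and $L\mathbf 1+Z^+$ are improvements of $u$. By Theorem 1, both shortlists contain $u$ and not $z$. This contradicts neutrality.

*Part (a).* Let $p=m$ if $m$ is odd and $p=m-1$ if $m$ is even. Identify $p$ of the alternatives with $\mathbb Z_p$. Let $X_{zy}$ be the representative of $y-z$ in $[-(p-1)/2,(p-1)/2]$. If $m$ is even, call the remaining alternative $o$ and set $X_{oy}=m-1$ for $y\in\mathbb Z_p$. It covers every other alternative on $A$, so it is shortlisted by (II).

Thus $R=A\setminus S(X)$ is a nonempty subset of $\mathbb Z_p$. Put $h=(p+1)/2$. For all $y\in\mathbb Z_p$ other than $z+h$,
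$$X_{z+1,y}=X_{zy}-1.$$
By (II), if $z\in R$ then $z+1\in R$ or $z+h\in R$. Multiplication by $2$ permutes $\mathbb Z_p$, and $2h=1$ there. So if $w\in2R$, then $w+2\in2R$ or $w+1\in2R$. Consecutive members of $2R$ around the circle are therefore at distance at most $2$. Hence $|R|\ge(p+1)/2\ge m/2$, contradicting $|S(X)|>m/2$.

*Part (b).* Choose $T\subseteq A$ with $|T|=k+1$, and put $O=A\setminus T$. Some member of $T$ is always discarded. So by (II), the shortlist lies in $T$ whenever $\|X\|\le m$ and every member of $T$ covers every member of $O$ on $A$.

Let $X$ equal $2$ on $T\times O$ and $1$ on the arcs of a directed cycle through $T$. Let it be zero on all other pairs. Then $S(X)=T\setminus\{c\}$ for some $c\in T$. Let $a$ follow $c$ on the cycle, so that $X_{ca}=1$. Put $U=T\setminus\{a,c\}$.

Obtain $X'$ from $X$ by setting
$$X'_{ya}=X'_{yc}=2,\qquad X'_{yw}=3\qquad(y\in U,\ w\in O).$$
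By (I), $S(X')=U\cup\{a\}$.

Obtain $X''$ from $X'$ by setting $X''_{cy}=1$ for $y\in U$. Then $X''_{cy}\ge1$ for all $y\ne c$. The term $tD(X'')$ contributes at least $2(m-1)!\,t$ to the margin of $c$ over $y$. The contribution of $V$ has absolute value at most $m!\,r=(m-1)!\,t$. So $c$ is the Condorcet winner, and $c\in S(X'')$.

In $X''$, every member of $T$ still covers every member of $O$ on $A$. Hence $S(X'')=T\setminus\{z\}$ for some $z\ne c$. If $z\in U$, then $z$ covers $a$ on $O\cup\{z\}$, contrary to (II). Therefore $S(X'')=U\cup\{c\}$.

The matrices $X'$ and $X''$ differ only on pairs within this set. So (I) gives $S(X')=U\cup\{c\}$, a contradiction. ∎

### 5. Proof of Theorem 4

We use Tucker's theorem [17]: for every real skew-symmetric matrix $M$ there is a vector $q\ge0$ such that $Mq\ge0$ and every coordinate of $q+Mq$ is positive.

Normalize such a $q$ to a probability vector. Since $q^\top Mq=0$, the supports of $q$ and $Mq$ are complementary. For any minimal lottery $q'$,
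$$0\le q'^\top Mq=-q^\top Mq'\le0.$$
So the support of $q'$ lies in that of $q$. Thus $E(P)$ is the support of any such $q$, and it is nonempty.

*Part (a).* Fairness is clear. Let $P'$ be an improvement of some $x\notin E(P)$, with margin matrix $M'$. Since $q_x=0$, we have $(M'q)_u=(Mq)_u$ for $u\ne x$, while $(M'q)_x\ge(Mq)_x$. So $q$ has Tucker's properties for $M'$, and $E(P')=E(P)$.

Now let $x\in\Lambda_k(P)$, and compare the two runs round by round. As long as they have the same set $S$, the scores of alternatives other than $x$ agree, and the score of $x$ is at least as large under $P'$. If a round under $P$ removes some alternatives, then $x$ does not have the lowest score. The same alternatives are therefore removed under $P'$.

If the run under $P$ stops because $|S|\le k$, so does the other run. Suppose instead that it stops because all scores are equal. Under $P'$, either they are still equal or all alternatives except $x$ are removed together. Thus $\Lambda_k(P')$ is $\Lambda_k(P)$ or $\{x\}$, and Theorem 1 applies.

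*Part (b).* No round of elimination empties $S$, so it suffices to show that $E(P)\ne A$. If $E(P)=A$, then $Mq=0$. For odd $n$, all off-diagonal entries of $M$ are odd. For even $m$, the Pfaffian of $M$ is then a sum of $(m-1)!!$ odd numbers, and is therefore odd. So $M$ is nonsingular, a contradiction.

*Part (c).* For one uniformly random criterion, let $\varepsilon_{uv}=\pm1$ indicate whether $u$ is above $v$. For distinct $u,v,w$, the covariance of $\varepsilon_{uv}$ and $\varepsilon_{uw}$ is $1/3$. Disjoint pairs are independent. By the central limit theorem, $\sqrt{3/n}\,M$ converges in distribution to the skew-symmetric matrix
$$N_{uv}=\xi_u-\xi_v+Y_{uv}.$$
Here $Y$ is skew-symmetric, and the $\xi_u$ and the entries of $Y$ above the diagonal are independent standard normal variables. The entries of $N$ above the diagonal have a joint density.

A tie between two scores implies one of finitely many nontrivial homogeneous linear equations in $M$. Its probability therefore tends to zero. If there is no tie and $|E(P)|\le m-k$, exactly $k$ alternatives remain.

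If $E(P)=R$, the principal submatrix $M_R$ annihilates a probability vector. This condition is closed and invariant under scaling. By the portmanteau theorem, its upper limiting probability is at most
$$\beta_R=\Pr[\,N_Rq=0\text{ for some }q\in\Delta\,],$$
where $\Delta$ is the simplex of probability vectors on $R$. If $|R|$ is even, then $N_R$ is almost surely nonsingular and $\beta_R=0$.

Let $|R|=2j+1\ge3$, and restrict $\xi$ and $Y$ to $R$. Let $H\subset\mathbb R^R$ be the hyperplane of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto $H$. If $N_Rq=0$ with $q\in\Delta$, then $\Pi\xi=-\Pi Yq$. The vector $\Pi\xi$ is independent of $Y$ and has density at most $(2\pi)^{-j}$ on $H$. The simplex $\Delta$ has volume $\sqrt{2j+1}/(2j)!$. Therefore
$$\beta_R\le(2\pi)^{-j}\,\frac{\sqrt{2j+1}}{(2j)!}\;\mathbb E\,\big|\det(\Pi Y|_H)\big|.$$

The law of $Y$ is invariant under orthogonal conjugation. In an orthonormal basis of $H$, the operator $\Pi Y|_H$ is thus a skew-symmetric matrix of order $2j$ with independent standard normal entries above the diagonal. Its determinant is the square of its Pfaffian. The Pfaffian is a sum of $(2j-1)!!$ uncorrelated terms with mean $0$ and variance $1$. So the expectation equals $(2j-1)!!$, and
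$$\beta_R\le\frac{\sqrt{2j+1}}{(4\pi)^j\,j!}.$$
Summing over all $R$ with $|R|>m-k$ gives the first bound. The second follows because every term has $j\ge\lceil(m-k)/2\rceil$. ∎

### 6. Proof of the Corollary

Let $C$ be anonymous, neutral and set-monotonic, with nonempty values. Let $\bar P$ be the profile $P$ with every order reversed, and put $F(P)=A\setminus C(\bar P)$. Improving a member of $F(P)$ weakens an unchosen alternative in $\bar P$, so it leaves $F$ unchanged. Hence $F$ is fair and preserves monotonicity. If $|C|\le m-2$ at all profiles, Theorem 2 gives $F\equiv A$. Then $C$ is empty, a contradiction.

For the last claim, take $C(P)=E(\bar P)$. Paragraph 5 shows that it is set-monotonic and nonempty, and that it never equals $A$ when $m$ is even and $n$ is odd. ∎

### 7. Proof of Theorem 5

Fairness is clear. At least one round takes place. Each round starts with at least $n+k$ alternatives and removes between $1$ and $n$ of them. This gives the bounds on the size.

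A shortlisted alternative $x$ is not last in any criterion in any round. Improving $x$ therefore changes no last alternative in the first round and, by induction, none in any later round. So the shortlist is unchanged, and Theorem 1 applies.

For the running time, keep in each ranking a pointer to its last remaining alternative. Each pointer advances at most $m$ times, and there are at most $m$ rounds. The total work is $O(nm)$. ∎
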